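# CONSISTENCY OF NEURAL BAYESIAN FILTERING: A PROOF BY SIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that Neural Bayesian Filtering (NBF) with a perfect embedding model converges almost surely. The proof tracks the sign of an estimate instead of the size of its error. Signs ignore normalization, so no ratio has to be estimated. The moment generating function of one update is a test function for the previous update, so Markov's inequality closes the induction. No error decomposition, law of large numbers, Hoeffding inequality, or moment expansion is needed. The same recursion gives the Monte Carlo rate and extends to continuous embedding models on Polish spaces.

## 1 INTRODUCTION

A filter tracks the posterior distribution of a hidden state, called the *belief*, as observations arrive. Neural Bayesian Filtering (Solinas et al., 2025) stores the belief as an embedding vector. To follow a robot on a grid, for example, it draws $n$ positions from the embedding, moves them, weights them by the new observation, and embeds the result. The main theorem of Solinas et al. (their Theorem 4.1) says that, with a perfect embedding model, the estimates converge almost surely as $n\to\infty$.

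Two things separate this theorem from the law of large numbers. Each estimate is a ratio of random sums, and each generation of particles inherits the error of the one before. The usual proofs for particle filters handle them in three stages: split the error into a new part and an inherited part, bound the new part by a concentration or moment inequality, and carry the bounds through the ratio.

In this paper, we replace these stages by one use of Markov's inequality. We do so by changing the statement proved by induction to the following: *a function with negative posterior mean rarely has a nonnegative estimate.* The entire proof is Lemma A.1 and the short deduction that follows it.

### 1.1 MAIN CONTRIBUTIONS

**A Proof by Signs** We prove the consistency theorem in full from Bayes' rule, a derivative at zero, Markov's inequality, and the first Borel–Cantelli lemma.

**Further Uses of the Same Recursion** Choosing two parameters explicitly gives the rate $O_p(n^{-1/2})$. Adding a union bound gives the more general consistency theorem in the revised version of Solinas et al. (2025). The main proof depends on neither.

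## 2 BACKGROUND

### 2.1 NOTATION

Fix an environment $G$ with finite state space $X$, finite observation space $Y$, and initial distribution $p_0$. Fix also a control $\pi$ and observations $y^{(1)},\dots,y^{(t_{\max})}$. We abbreviate the **transition probability** and the **observation weight** as

$$T(x,x')=T_G(x,\pi)[x'],\qquad W_t(x,x')=H_G(x,x')[y^{(t)}],$$

and write $\mu(f)$ for the mean of a function $f$ under a distribution $\mu$. Bayes' rule defines the **beliefs** $p_t$: for every $f:X\to\mathbb R$,

$$\sum_{x,x'}p_{t-1}(x)\,T(x,x')\,W_t(x,x')f(x')=c_t\,p_t(f), \tag{1}$$

where $c_t$ is the value of the left side at $f=1$.

The pair $(G,\pi)$ has **$\epsilon$-global observation positivity**, for some $\epsilon\in(0,1]$, if $T(x,x')H_G(x,x')[y]\ge\epsilon$ for all $y$ whenever $T(x,x')>0$. Every weight that can occur then lies in $[\epsilon,1]$, and so does $c_t$.

### 2.2 CLASSICAL CONSISTENCY PROOFS

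The shortest complete proofs we know come from particle filtering. Both kinds compare a particle average with its conditional mean, and then compare that mean with the truth.

**Moment proofs** (Crisan & Doucet, 2002; Chopin & Papaspiliopoulos, 2020, Chapter 11) bound the fourth moment of the first difference and apply Borel–Cantelli. They then pass to the limit in the numerator and denominator of Bayes' rule.

**Exponential proofs** (for example, Douc et al., 2005, Lemma 2.1) bound the first difference by Hoeffding's inequality. They treat the second with an identity for differences of ratios and two uses of the induction hypothesis.

## 3 PERFECT EMBEDDINGS

### 3.1 MODEL DEFINITION

An embedding model has an encoder $\mathcal E_\phi$, which maps weighted samples to vectors $\theta$, and a generator, which samples from a distribution $p_\theta$. NBF starts with $n$ independent draws from $p_0$. Their empirical distribution is $\hat\mu_0^{(n)}$ and their embedding is $\theta_0$. At time $t\ge1$ it performs two steps:

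1. Independently for $i=1,\dots,n$, draw $x_i\sim p_{\theta_{t-1}}$ and $x_i'\sim T(x_i,\cdot)$, and set $w_i=W_t(x_i,x_i')$.
2. Embed the $x_i'$ with their normalized weights to obtain $\theta_t$, and report

$$\hat\mu_t^{(n)}(f)=\frac{\sum_i w_if(x_i')}{\sum_i w_i}. \tag{2}$$

The estimate uses the propagated particles $x_i'$. The original pseudocode omits the prime, and the revised version restores it. Runs with different $n$ share a probability space and may depend on each other in any way.

The model is **perfect** if each belief $p$ has a code $\theta_p^*$ that generates $p$, and every weighted sample with empirical distribution $p$ is encoded as $\theta_p^*$. In the family of environments of Solinas et al., the initial belief ranges over all distributions on $X$. Hence every distribution is a belief, and perfection gives

$$p_{\theta_t}=\hat\mu_t^{(n)}. \tag{3}$$

NBF is then the bootstrap particle filter (Gordon et al., 1993).

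### 3.2 ILLUSTRATIVE EXAMPLE: A HIDDEN COIN

Let $X=\{0,1\}$, let the state never change, and let there be only one possible observation. Positivity holds with $\epsilon=1$, and $p_t=p_0$ for all $t$. Take $p_0(1)$ irrational. All weights are equal, so $\hat\mu_t^{(n)}$ has rational masses and never equals $p_t$.

An induction therefore cannot assume that regenerated particles come from the exact posterior, as the original finite-state proof does. It must allow for inherited error.

The example also shows that perfection cannot be required only at the true posteriors of one environment. A model could then send every empirical distribution other than $p_0$ to the point mass at $0$. Its estimate of $p_2(1)$ would be $0$ for every $n$. This narrower kind of perfection does suffice once continuity is added (Section 4.2).

## 4 FILTERING WITH SIGNS

The estimate (2) has the sign of $\sum_i w_if(x_i')$. To control that sum, define for $\lambda>0$

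$$g(x)=\sum_{x'}T(x,x')\,e^{\lambda W_t(x,x')f(x')}. \tag{4}$$

This is the moment generating function of one summand, viewed as a function of the parent state. Markov's inequality gives, for every $r>0$,

$$\Pr\big[\hat\mu_t^{(n)}(f)\ge0\big]\;\le\; r^n+\Pr\big[\hat\mu_{t-1}^{(n)}(g-r)\ge0\big]. \tag{5}$$

If $f$ has negative mean under $p_t$, we can choose $\lambda$ and $r<1$ so that $g-r$ has negative mean under $p_{t-1}$. The probability on the right is then of the same kind as the one on the left, one step earlier.

### 4.1 CONVERGENCE WITH A PERFECT MODEL

Induction on (5) proves both convergence statements of Solinas et al. (2025).

**Theorem 4.1** (NBF Consistency). *Let $X$ and $Y$ be finite, let $(G,\pi)$ have $\epsilon$-global observation positivity, and let the embedding model be perfect. Then for every finite $t_{\max}$ and every bounded $\varphi:X\to\mathbb R$,*

$$\sup_{0\le t\le t_{\max}}\big|\hat\mu_t^{(n)}(\varphi)-p_t(\varphi)\big|\xrightarrow{a.s.}0\qquad\text{as }n\to\infty.$$

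**Corollary 4.2** (NBF Convergence Rate). *The supremum in Theorem 4.1 is $O_p(n^{-1/2})$.*

Appendix A contains the proofs, including that of (5).

### 4.2 CONVERGENCE WITH A CONTINUOUS MODEL

The revised version of Solinas et al. (2025, Theorem 4.2) allows a Polish state space $X$ and general proposals. Particles move by a kernel $Q_t(x,dx')$ and receive importance weights $W_t(x,x')$. Identity (1) holds with $Q_t$ in place of $T$ and integrals in place of sums. The assumptions are:

- **(a)** Each $W_t$ is nonnegative, bounded, and continuous, and $c_t>0$.
- **(b)** Each map $x\mapsto Q_t(x,\cdot)$ is weakly continuous.
- **(c)** In place of (3), $p_{\theta_t}=\Phi(\hat\mu_t^{(n)})$, where the map $\Phi$ fixes each $p_t$ and is weakly continuous there.

If all weights vanish at some step, that step's estimate and embedding may be defined arbitrarily.

**Theorem 4.3** (Consistency with a Continuous Model). *Under (a)–(c), the conclusion of Theorem 4.1 holds for every bounded continuous $\varphi$.*

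Appendix B contains the proof.

## 5 DISCUSSION

Table 1 shows which steps the proof removes. Nothing is moved into a cited result. The usual proof of Hoeffding's inequality already contains our one use of Markov's inequality. It goes on to bound a moment generating function and optimize over $\lambda$, and we need neither step for Theorem 4.1.

Table 1: Steps used to prove almost sure consistency. All three proofs also use induction on time and Borel–Cantelli.

| | Error decomposition | Sampling bound | Treatment of the ratio |
|---|---|---|---|
| Moment proofs | New plus inherited | Fourth-moment expansion, then Markov | Limits of numerator and denominator |
| Exponential proofs | New plus inherited | Hoeffding | Ratio identity or ratio lemma |
| Proof by signs | None | Markov | None |

The contribution is the proof. The theorems are known, as are exponential tail bounds for particle filters. The constants we obtain for Corollary 4.2 deteriorate exponentially with the horizon, and we claim nothing uniformly in time.

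### 5.1 RELATED WORK

The original proof of Theorem 4.1 rests on a strong law for self-normalized importance sampling, and has the gap described in Section 3.2. The revised version uses a separate one-step lemma and an induction on almost sure weak convergence.

The closest arguments to ours are the exponential inductions of Douc et al. (2005) and Douc et al. (2011). The latter uses a Hoeffding inequality for ratios. Centering a test function to simplify a ratio is standard, as is decomposing the filter's error into martingale increments (Del Moral, 2004). These devices reorganize the error decomposition, but still require a separate bound on the sampling error.

Our ingredients are classical. The exponential use of Markov's inequality is the Cramér–Chernoff method (Chernoff, 1952). Proving consistency from the sign of an estimating equation on either side of its root is familiar in statistics (van der Vaart, 1998, Lemma 5.10). Conditional moment generating functions and induction on time appear in the large and moderate deviation theory of particle systems (Del Moral & Guionnet, 1998; Douc et al., 2005). What we have not seen elsewhere is their combination in (5), where a one-sided induction hypothesis is applied to the moment generating function itself.

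## 6 CONCLUSION

Up to a geometrically small probability, a wrong sign at time $t$ requires a wrong sign for one explicit function at time $t-1$. This observation proves the consistency of NBF, and with it that of the bootstrap particle filter.

## A PROOF OF THEOREM 4.1

We use one fact from calculus. If $Z$ is a bounded random variable, then $\lambda\mapsto\mathbb E e^{\lambda Z}$ has value $1$ and derivative $\mathbb EZ$ at zero. Hence

$$\mathbb EZ<0\quad\Longrightarrow\quad\mathbb Ee^{\lambda Z}<1\ \text{ for some }\lambda>0. \tag{6}$$

**Lemma A.1** (Signs). *If $p_t(f)<0$, then $\sum_n\Pr[\hat\mu_t^{(n)}(f)\ge0]<\infty$.*

*Proof.* We use induction on $t$, for all $f$ at once.

**Base case.** Markov's inequality gives $\Pr[\hat\mu_0^{(n)}(f)\ge0]\le p_0(e^{\lambda f})^n$ for every $\lambda>0$. By (6), this is summable for some $\lambda$.

**Inductive step.** Let $x\sim p_{t-1}$ and $x'\sim T(x,\cdot)$. By (1), $Z=W_t(x,x')f(x')$ has mean $c_tp_t(f)<0$. With $g$ as in (4), use (6) to choose $\lambda$ and $r$ such that

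$$p_{t-1}(g)=\mathbb Ee^{\lambda Z}<r<1.$$

Given the run up to time $t-1$, the pairs $(x_i,x_i')$ are independent with law $\hat\mu_{t-1}^{(n)}(x)T(x,x')$, by (3). Markov's inequality gives

$$\Pr\big[\hat\mu_t^{(n)}(f)\ge0\mid\text{past}\big]=\Pr\Big[\prod_{i=1}^n e^{\lambda w_if(x_i')}\ge1\;\Big|\;\text{past}\Big]\le\hat\mu_{t-1}^{(n)}(g)^n.$$

This conditional probability is therefore at most $r^n$ unless $\hat\mu_{t-1}^{(n)}(g-r)\ge0$. Taking expectations gives (5):

$$\Pr\big[\hat\mu_t^{(n)}(f)\ge0\big]\le r^n+\Pr\big[\hat\mu_{t-1}^{(n)}(g-r)\ge0\big].$$

The first term is summable because $r<1$. The second is summable by the induction hypothesis, because $p_{t-1}(g-r)<0$. $\square$

*Proof of Theorem 4.1.* For $\delta>0$ and each $t\le t_{\max}$, apply the lemma to the two functions

$$f=\pm\big(\varphi-p_t(\varphi)\big)-\delta. \tag{7}$$

By Borel–Cantelli, almost surely $|\hat\mu_t^{(n)}(\varphi)-p_t(\varphi)|<\delta$ for all $t\le t_{\max}$ and all large $n$. Take $\delta=1,\frac12,\frac13,\dots$ $\square$

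**Remark.** If NBF starts from the exact code $\theta_{p_0}^*$, the first update draws its parents from $p_0$. The bound at $t=1$ is then simply $p_0(g)^n\le r^n$, and all our proofs apply with this change.

*Proof of Corollary 4.2.* Fix $n$. For $0<\delta\le1$, let

$$a_t(\delta)=\sup\big\{\Pr[\hat\mu_t^{(n)}(f)\ge0]\;:\;\|f\|_\infty\le1,\ p_t(f)\le-\delta\big\}.$$

For such an $f$ and $t\ge1$, take $\lambda=\epsilon\delta/4$ and $r=1-\lambda^2$ in (5). We have $c_t\ge\epsilon$, $0\le W_t\le1$, and $1+u\le e^u\le1+u+u^2$ for $|u|\le1$. Therefore

$$p_{t-1}(g)\le1-\lambda\epsilon\delta+\lambda^2=r-2\lambda^2,\qquad\|g-r\|_\infty\le\lambda+2\lambda^2\le2\lambda.$$

So $(g-r)/(2\lambda)$ has norm at most $1$ and mean at most $-\lambda$ under $p_{t-1}$. By (5),

$$a_t(\delta)\le e^{-n\lambda^2}+a_{t-1}(\lambda).$$

At time zero, the same expansion gives $p_0(e^{\lambda f})\le r$, so $a_0(\delta)\le e^{-n\lambda^2}$. Iterating,

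$$a_t(\delta)\le(t+1)\exp\big(-n\delta^2(\epsilon/4)^{2t+2}\big).$$

Rescale $\varphi$ so that $\|\varphi\|_\infty\le\frac14$. For $\delta\le\frac12$, the functions (7) have norm at most $1$ and mean $-\delta$. A union bound gives

$$\Pr\Big[\sup_{t\le t_{\max}}\big|\hat\mu_t^{(n)}(\varphi)-p_t(\varphi)\big|\ge\delta\Big]\le(t_{\max}+1)(t_{\max}+2)\exp\big(-n\delta^2(\epsilon/4)^{2t_{\max}+2}\big).$$

For $\delta>\frac12$ the left side is zero, so the bound holds for all $\delta>0$. At $\delta=M/\sqrt n$, the right side does not depend on $n$ and tends to zero as $M\to\infty$. $\square$

## B PROOF OF THEOREM 4.3

For bounded continuous $f$, let $A_t^{(n)}(f)$ be the event that $\sum_iw_if(x_i')\ge0$ at time $t$. At time zero, use the initial particles with unit weights. Outside this event some weight is positive, so (2) is well defined and $\hat\mu_t^{(n)}(f)<0$. By (7) and Borel–Cantelli, it suffices to prove

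$$p_t(f)<0\quad\Longrightarrow\quad\sum_n\Pr\big[A_t^{(n)}(f)\big]<\infty.$$

**Base case.** This is the base case of Lemma A.1.

**Inductive step.** Put $g(x)=\int Q_t(x,dx')\,e^{\lambda W_t(x,x')f(x')}$. By (1), (6), and (a), we can choose $\lambda$ and $r$ with $p_{t-1}(g)<r<1$.

The function $g$ is bounded and continuous. Indeed, $g(x)$ is the integral of a bounded continuous function against the product of the point mass at $x$ and $Q_t(x,\cdot)$. Both factors are weakly continuous in $x$, the second by (b). On separable metric spaces, weak convergence of two sequences of probability measures implies weak convergence of their products (Billingsley, 1999, Theorem 2.8).

By (c), $\Phi(\mu)(g)<r$ for all $\mu$ in some weak neighborhood of $p_{t-1}$. By the definition of the weak topology, we may take this neighborhood to be

$$\{\mu:\ \mu(h_j)<0\text{ for }j=1,\dots,k\},$$

where $k\ge1$ and each $h_j$ has the form $\pm(u-p_{t-1}(u))-\eta$, with $u$ bounded continuous and $\eta>0$. In particular, $p_{t-1}(h_j)<0$.

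Markov's inequality bounds the conditional probability of $A_t^{(n)}(f)$, given the past, by $p_{\theta_{t-1}}(g)^n$. This is at most $r^n$ when none of the events $A_{t-1}^{(n)}(h_j)$ occurs. Hence

$$\Pr\big[A_t^{(n)}(f)\big]\le r^n+\sum_{j=1}^k\Pr\big[A_{t-1}^{(n)}(h_j)\big],$$

which is summable by the induction hypothesis. $\square$
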